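# Exact limits of the BIC selection rule in high-dimensional regression: predictors, memory and tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider variable selection in multivariate linear regression with $n$ observations, $p$ responses, $p/n\to c\in(0,1)$ and a fixed true model. Bai, Choi, Fujikoshi and Hu (2022) analysed AIC, BIC and $C_p$ with fewer than $n-p$ predictors, independent observations and four error moments. We find how far these three hypotheses can be relaxed for BIC when it searches all models with at most $n-p-d$ variables, with $d$ fixed. The errors are generated by i.i.d. variables with a bounded density, and the correlation matrix $R$ of the observations has eigenvalues bounded away from zero.

For every design, BIC almost surely does not over-specify if there are at most $n^\gamma$ predictors with $\gamma<1+c(d+1)/2$, if $\|R\|\le n^h$ with $h<c$, and if more than $4/(1+c)$ moments are finite. Under a signal condition it is then consistent. None of the three exponents can be improved.

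Varying one hypothesis at a time, we locate each boundary exactly. We obtain the critical number of predictors with its constant. For normal errors and $o(n)$ predictors, we obtain the critical value of $\|R\|$ for all three rules. When $p/n-c=O(1/\log n)$, we obtain a necessary and sufficient moment condition. One consequence is that, under AR(1) errors with coefficient at least $1/3$, there are designs on which BIC is strongly consistent and AIC is inconsistent.

*MSC2020 subject classifications:* Primary 62J05; secondary 62H12, 60B20

*Keywords:* AIC; BIC; $C_p$; Heavy tails; Long memory; Saturated models; Variable selection; RMT

## 1. Introduction

Multivariate linear regression relates an $n\times p$ response matrix $Y$ to an $n\times k$ predictor matrix $X$. We write the model as

$$Y=X\Theta+R^{1/2}E\Sigma^{1/2}. \tag{1.1}$$

Here $\Theta$ is the coefficient matrix and $E=(e_{ib})$ has independent standardized entries. The matrix $\Sigma$ is the positive definite covariance of the responses, and $R$ is the correlation matrix of the observations. The usual model has $R=I$.

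For $j\subset\omega=\{1,\dots,k\}$, let $X_j$ contain the columns indexed by $j$. Let $Q_j$ be the projection onto the orthogonal complement of their span, and put $n\hat\Sigma_j=Y'Q_jY$. Apart from terms free of $j$, the criteria of Akaike (1973), Schwarz (1978) and Mallows (1973) are

$$A_j=n\log|\hat\Sigma_j|+2p|j|,\qquad B_j=n\log|\hat\Sigma_j|+p|j|\log n,$$

$$C_j=(n-k)\operatorname{tr}(\hat\Sigma_\omega^{-1}\hat\Sigma_j)+2p|j|.$$

Their minimizers over a family $J$ of candidate models are denoted by $\hat j_A$, $\hat j_B$ and $\hat j_C$. None of them uses $R$.

When $p$ is proportional to $n$, AIC can be consistent while BIC misses true variables. Fujikoshi et al. (2014) and Yanagihara et al. (2015) showed this for normal errors and fixed $k$. Bai et al. (2022) let $k/n\to\alpha<1-c$ and assumed $R=I$, finite fourth moments and polynomially many candidate models. Their Theorem 3.5 shows that BIC needs a signal of order $n^c$ to retain a variable. Their Corollary 3.10 states that, on an explicit region of values of $(\alpha,c)$, strong consistency of BIC implies that of AIC. They advise against BIC, and regard all three rules as inapplicable when $k+p>n$.

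The later knock-one-out theory of Bai et al. (2023) keeps the same hypotheses on dimension, independence and moments. Bai et al. (2018) expressed the belief that two moments suffice. Other work changes the criterion. Oda (2020) does so to allow $p>n$. For a single response, Chen and Chen (2008) enlarge the BIC penalty, which is adequate only up to about $\sqrt n$ predictors even for models of bounded size. Hidalgo (2002) and Caron et al. (2020) adapt selection criteria to strongly dependent errors.

This paper makes two contributions. The first is to determine the range in which the unmodified BIC does not over-specify. Put $c_n=p/n$, and let BIC search every model with at most $n-p-d$ variables. Under the conditions of Section 2, the boundaries are as follows.

| | Bai et al. (2022) | Boundary for BIC |
|---|---|---|
| Predictors | $k<n-p$ | $k\asymp n^{1+c_n(d+1)/2}$ |
| Dependence | $R=I$ | $\lVert R\rVert\asymp n^{c_n}$ |
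| Moments | $4$ | $4/(1+c)$ |

All three relaxations can be made at once. As $c\downarrow0$, the exponents return to those of the earlier hypotheses. The first boundary is set by nearly saturated models: just above it, for a normal random design, BIC selects a model of the largest permitted size.

The second contribution is to show that AIC does not share this tolerance. Serial correlation or heavy tails can destroy the implication in Corollary 3.10 of Bai et al. (2022). Moreover, in the one-variable problem, no rule that tolerates as much dependence as BIC can have a smaller signal exponent.

Section 2 gives the conditions, Section 3 the results and Section 4 some examples. The theorems are proved in Section 5 and the auxiliary results in Section 6. Section 7 concludes.

## 2. Notation and Statements of Conditions

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ denotes constants independent of $n$, whose values may change.

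The true model $j_*$ is the set of nonzero rows of $\Theta$, and $k_*=|j_*|$. All other variables are called spurious. The family $J_+$ consists of the candidates that strictly contain $j_*$, and $J_-$ of those that do not contain it. For a candidate $j$, put

$$m=|j\setminus j_*|,\qquad s=|j_*\setminus j|,\qquad \Phi_j=n^{-1}\Sigma^{-1/2}\Theta'X'Q_jX\Theta\Sigma^{-1/2}.$$

We also write $\mathcal E=R^{1/2}E$. The conditions are:

**(C1)** $c_n\to c\in(0,1)$. The true model is fixed and $X_{j_*}$ has full column rank. For a fixed integer $d\ge0$, $J=\{j\subset\omega:|j|\le\bar m\}$, where $\bar m=n-p-d$.

**(C2)** $E$ is the upper left corner of one infinite array of i.i.d. variables with mean 0, variance 1 and a bounded density.

**(C3)** $R$ is nonrandom, has unit diagonal and satisfies $\lambda_{\min}(R)\ge\lambda_0$ for a constant $\lambda_0>0$.

Unless stated otherwise, $X$ is nonrandom and may change arbitrarily with $n$. Define

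$$a=\frac{d+1}2,\qquad \gamma=\limsup_n\frac{\log k}{\log n},\qquad h=\limsup_n\frac{\log\|R\|}{\log n}.$$

When $\mathbb E|e_{11}|^\nu<\infty$ for a specified $\nu\in(2,4]$, put $\beta=\max\{h,\,4/\nu-1\}$.

We call a rule *safe* if, almost surely for all large $n$, its criterion is strictly larger at every $j\in J_+$ than at $j_*$. Given $j_*$, this property does not depend on $\Theta$ or $\Sigma$. Weak consistency means that the rule selects $j_*$ with probability tending to one. Strong consistency means that it almost surely does so for all large $n$.

**Remark 2.1.** (i) Taking $d=0$ admits every model size for which $\hat\Sigma_j$ is generically nonsingular. There is no restriction on $|J|$ and no rank condition on $X$. (ii) Bai et al. (2022) assume neither identical distributions nor a density, so our results do not contain theirs. Example 4.3 shows that the density assumption cannot simply be dropped.

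## 3. Main results

### 3.1. Preliminary results from RMT

Besides standard Gaussian concentration and singular value bounds (Davidson and Szarek, 2001), we use two published inequalities.

**Fact A** (Rudelson and Vershynin, 2015, Theorem 1.1). Suppose a random vector has independent coordinates with densities bounded by $L$. Then its orthogonal projection onto any $r$-dimensional subspace has a density bounded by $(K_0L)^r$, where $K_0$ is an absolute constant.

**Fact B** (Tropp, 2012, Theorem 1.6). Let $Z_l$ be independent centred $n\times p$ matrices with $\|Z_l\|\le L$. Let $v$ bound the norms of $\sum\mathbb EZ_lZ_l'$ and $\sum\mathbb EZ_l'Z_l$. Then

$$\mathbb P\Big(\Big\|\sum Z_l\Big\|\ge t\Big)\le(n+p)\exp\{-t^2/(2v+2Lt/3)\}.$$

Let $\mu_n>0$ solve $\operatorname{tr}\{\mu R(I+\mu R)^{-1}\}=p$. Jensen's inequality and (C3) give

$$\frac{c_n}{1-c_n}\le\mu_n\le\frac{c_n}{\lambda_0(1-c_n)}. \tag{3.1}$$

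**Proposition 3.1.** *Suppose (C1)–(C3) hold, the errors are normal and $k=o(n)$. Let $\Pi$ be the projection onto the column space of $\mathcal E$. Then, almost surely,*

$$\sup_{0\ne x\in\operatorname{span}X}\left|\frac{x'(I-\Pi)x}{x'(I+\mu_nR)^{-1}x}-1\right|\to0.$$

Deterministic equivalents of this type are classical; see Bai et al. (2007). Dereziński et al. (2020) give a relative-error version for $\mathbb E(I-\Pi)$ under a stable rank condition. We include a proof because $\|R\|$ may here grow polynomially.

**Proposition 3.2.** *Let $Z$ be an $N\times q$ standard normal matrix, where $N^{1+\epsilon}\le q\le N^{1/\epsilon}$ for some fixed $\epsilon>0$. Put $l=N-d$. Suppose $x=x_N>0$ satisfies*

$$\binom ql\Big(\frac{x}{N!}\Big)^a\ge e^{\eta N}$$

*for some fixed $\eta>0$. Then, with probability tending to one, some set $S$ of $l$ columns has $|Z_S'Z_S|<x$.*

The proof is a second moment argument, in the spirit of the analysis of number partitioning by Karmarkar et al. (1986).

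### 3.2. Asymptotics of the selection rules

**Theorem 3.3** (The three relaxations together). *Suppose (C1)–(C3) hold, $\mathbb E|e_{11}|^\nu<\infty$ for some $\nu\le4$, and*

$$\gamma<1+\frac{c(d+1)}2,\qquad h<c,\qquad \nu>\frac4{1+c}.$$

*Then the following hold for every design.*

1. *BIC is safe.*
2. *BIC is weakly consistent if, for some $\delta>0$, all large $n$ and all $j\in J_-$,*
$$\log|I+\Phi_j|\ge\{(s-m)c+m\beta+\delta\}\log n. \tag{3.2}$$
3. *BIC is strongly consistent if (3.2) holds with $n^{-\beta}\Phi_j$ in place of $\Phi_j$.*

Since $\beta<c$, condition (3.2) restricts only models of bounded size. When $\beta=0$ and $s>m$, it agrees up to the factor $n^\delta$ with the condition in Theorem 3.5 of Bai et al. (2022). Some condition is also needed when $s=m$, because a spurious variable may duplicate a true one.

The next three theorems show that each exponent is sharp. Define

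$$k_n^\circ=\frac{(1-c)n}{e}\Big\{(1-c)\,c^{c/(1-c)}\,n^{c_n}\Big\}^{(d+1)/2}. \tag{3.3}$$

**Theorem 3.4** (Predictors). *Suppose (C1) and (C2) hold, $R=I$, and $\mathbb E|e_{11}|^\nu<\infty$ for some $\nu\in(4/(1+c),4]$.*

1. *If $\limsup k/k_n^\circ<1$, all conclusions of Theorem 3.3 hold for every design.*
2. *Suppose $\liminf k/k_n^\circ>1$, and the spurious columns are i.i.d. $N(0,I_n)$ and independent of $E$. Then $\mathbb P(\hat j_B=j_*)\to0$, whatever the signal. If also $\gamma<1+c(d+2)/2$, then $\mathbb P(|\hat j_B|=\bar m)\to1$.*

**Theorem 3.5** (Memory). *Suppose (C1)–(C3) hold, the errors are normal and $k=o(n)$. Put $\Lambda_n=1+\mu_n\|R\|$, and let*

$$t_n=e^{2c}\ \text{ for AIC},\qquad t_n=1+2c\ \text{ for }C_p,\qquad t_n=n^{c_n}\ \text{ for BIC}.$$

1. *If $\limsup\Lambda_n/t_n<1$, the rule is safe for every design.*
2. *Suppose $\liminf\Lambda_n/t_n>1$, and some spurious column is a leading eigenvector of $R$ orthogonal to $X_{j_*}$. Then, almost surely, the rule selects $j_*$ only finitely often.*

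For $R=I$ we have $\Lambda_n=1/(1-c_n)$. This recovers the known critical ratios, about $0.797$ for AIC and $1/2$ for $C_p$.

**Theorem 3.6** (Tails). *Suppose (C1) and (C2) hold, $R=I$ and $\gamma<1+c(d+1)/2$. In parts 1 and 2, assume $c_n-c=O(1/\log n)$. In parts 2 and 3, assume that the spurious columns include at least $\alpha_0n$ distinct coordinate vectors, for some $\alpha_0>0$.*

1. *If $\mathbb E|e_{11}|^{4/(1+c)}<\infty$, BIC is safe for every design.*
2. *If $\mathbb E|e_{11}|^{4/(1+c)}=\infty$, then almost surely $\hat j_B\ne j_*$ infinitely often.*
3. *Suppose $\liminf_{z\to\infty}z^{\nu_0}\mathbb P(|e_{11}|>z)>0$. If $\nu_0<4/(1+c)$, then $\mathbb P(\hat j_B=j_*)\to0$. If $\nu_0<4$, then $\mathbb P(\hat j_A=j_*)\to0$.*

Thus two moments do not suffice for arbitrary designs, even for BIC.

**Corollary 3.7.** *Assume (C1) and let $0<\alpha<1-c$. In each of the following cases, there are orthogonal designs with $k/n\to\alpha$ and coefficient matrices for which BIC is strongly consistent and $\mathbb P(\hat j_A=j_*)\to0$:*

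*(a) the errors are normal and $R=(\rho^{|i-i'|})$ with $1/3\le|\rho|<1$;*

*(b) $R=I$ and the errors are standardized Student variables with degrees of freedom strictly between $4/(1+c)$ and $4$.*

The last result applies to all selection rules.

**Theorem 3.8.** *Let $p/n\to c\in(0,1)$ and $0<h_0<1$, and let the first column of $X$ be $\mathbf 1$. Every rule based on $(X,Y)$ has error probability at least $1/2-o(1)$ under some normal model of one of the following two kinds:*

*(a) $j_*=\emptyset$, and $R$ is an equicorrelation matrix with $\|R\|\le1+n^{h_0}$;*

*(b) $j_*=\{1\}$, $R=I$ and $\operatorname{tr}\Phi_\emptyset\ge cn^{h_0}/2$.*

For $k=1$, Theorem 3.3 shows that BIC is consistent for every $h<c$ once $\operatorname{tr}\Phi_\emptyset\ge n^{c+\delta}$. Letting $h_0\uparrow c$ shows that no rule with the same tolerance has a smaller signal exponent.

### 3.3. Recommendations

The advice against BIC rests on its need for strong signals. When signals are strong and independence or fourth moments are in doubt, our results favour BIC. If $k$ is close to or larger than $n-p$, the search should leave several spare degrees of freedom. By (3.3), each one multiplies the admissible number of predictors by a factor of order $n^{c_n/2}$.

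## 4. Examples

The numbers in this section come from the formulas, not from simulation.

**Example 4.1** (Serial correlation). Take normal errors with $R=(\rho^{|i-i'|})$ and $k=o(n)$. Put $L=(1+|\rho|)/(1-|\rho|)$. By Szegő's theorem, $\|R\|\to L$ and $\mu_n\to\mu$, where

$$c=\frac{\mu}{\sqrt{(\mu+L)(\mu+1/L)}}.$$

By Theorem 3.5, AIC and $C_p$ are safe for every design when, respectively,

$$L^2<\frac{4\sinh^2c}{c^2}+1-e^{2c}\qquad\text{and}\qquad L^2<\frac4{1+2c}-2c.$$

Each fails for some design under the reverse strict inequality. BIC is safe for every $|\rho|<1$.

For fractional Gaussian noise with Hurst index $H>1/2$, we have $\|R\|\asymp n^{2H-1}$. AIC and $C_p$ then always fail for some design, whereas the critical index for BIC is $(1+c)/2$.

**Example 4.2** (Critical values). With $p=cn$, the critical values are as follows.

| | $c=0.2$ | $c=0.5$ | $c=0.8$ |
|---|---|---|---|
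| BIC: $k_n^\circ$ for $d=0$ | $0.215\,n^{1.1}$ | $0.092\,n^{1.25}$ | $0.021\,n^{1.4}$ |
| BIC: Hurst index | $0.6$ | $0.75$ | $0.9$ |
| BIC: moments | $10/3$ | $8/3$ | $20/9$ |
| AIC: $\lvert\rho\rvert$ | $0.307$ | $0.237$ | none |
| $C_p$: $\lvert\rho\rvert$ | $0.221$ | $0$ | none |

The constants in the first row are small, so $d$ matters. For $n=1000$ and $p=500$, formula (3.3) gives about $517$ when $d=0$ and about $5.7\times10^6$ when $d=9$.

**Example 4.3** (Discrete errors). Let $R=I$ and $e_{ib}=\pm1$. Fix an integer $g>1/(1-c)$, and split the rows into $\lceil n/g\rceil$ blocks of size at most $g$. As spurious variables, take all sign patterns supported on a single block. Then $k=O(n)$.

The first column of $E$ is a sum of $\lceil n/g\rceil$ of these variables. Together with $j_*$, they form a candidate model for large $n$, and its $\hat\Sigma_j$ is singular. Thus $B_j=-\infty$ with $k$ far below $k_n^\circ$.

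## 5. Proofs of Theorems 3.3–3.8

### 5.1. Preliminaries

Multiplying $Y$ on the right by $\Sigma^{-1/2}$ changes no difference of criteria, so we take $\Sigma=I$. Write $D_j=|Y'Q_jY|$, and abbreviate the subscript $j_*$ to $*$. Then

$$n^{-1}(B_j-B_*)=\log(D_j/D_*)+(m-s)c_n\log n. \tag{5.1}$$

The same identity holds for AIC with $2$ in place of $\log n$.

Let $\tilde Q$ be the projection onto the orthogonal complement of $\operatorname{span}(X_*,\mathcal E)$. For $j\supset j_*$, let $U$ be an orthonormal basis of $\operatorname{span}X_j\ominus\operatorname{span}X_*$. Computing the Gram determinant of $(X_*,\mathcal E,U)$ in two orders gives

$$D_j/D_*=|U'\tilde QU|. \tag{5.2}$$

In particular, if $j$ adds a single column $x$ to $j_*$, then

$$D_j/D_*\le\operatorname{dist}^2(x,\operatorname{span}\mathcal E)/\|Q_*x\|^2. \tag{5.3}$$

The next three lemmas assume (C1)–(C3) and are proved in Section 6.

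**Lemma 5.1.** *Uniformly in $X$, $\Theta$, $j\in J$ and $x>0$,*

$$\mathbb P(D_j\le x)\le K^n(x/p!)^a.$$

*If $R=I$, the factor $K^n$ can be replaced by $e^{o(n)}$.*

**Lemma 5.2.** *Suppose $\mathbb E|e_{11}|^\nu<\infty$ and $\beta<1$. For each $\epsilon>0$, almost surely for large $n$,*

$$\|\mathcal E\|^2\le n^{1+\beta+\epsilon},\qquad\|\mathcal E\|_F^2\le3np.$$

*If $R=I$ and $\nu<4$, then also $\|E\|^2=o(n^{4/\nu})$ almost surely.*

**Lemma 5.3.** *Assume the conditions of Lemma 5.2 and $\gamma<\infty$. For each $L>0$, there is $t>0$ such that, almost surely for large $n$,*

$$\lambda_{\min}(\mathcal E'Q_j\mathcal E)\ge t^2n\qquad\text{whenever }|j|\le2Ln/\log n.$$

Together they give the following comparison.

**Lemma 5.4.** *Assume the conditions of Lemma 5.2 and $\gamma<1+ac$. Almost surely for large $n$, every $j\in J$ satisfies either $B_j>B_*$ or*

$$n^{-1}(B_j-B_*)\ge\ell_j+(m-s)c_n\log n-m\log(1+K\|\mathcal E\|^2/n), \tag{5.4}$$

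*where $\ell_j=\log(D_j/D_{j\cup j_*})\ge0$.*

*Proof.* Step 1: large models. By Lemma 5.2 and the arithmetic–geometric mean inequality, eventually $D_*\le(3n)^p$. On this event, a model of size $l$ with $B_j\le B_*$ must satisfy

$$D_j\le(3n)^pn^{-c_n(l-k_*)}.$$

By Lemma 5.1, this has probability at most $K^nn^{-ac_nl}$.

For $l\ge Ln/\log n$, the number of models of size $l$ is at most $(ek/l)^l\le n^{(\gamma-1+o(1))l}$. Put $\eta=(1+ac-\gamma)/2>0$. The union bound over all these sizes is at most $nK^ne^{-\eta Ln}$, where $K$ does not depend on $L$. This is summable for large $L$. Hence eventually $B_j>B_*$ for all such models.

Step 2: small models. Let $|j|<Ln/\log n$, and put $j'=j\cup j_*$ and $W=\mathcal E'Q_{j'}\mathcal E$. With $U$ as in (5.2) for $j'$, Lemma 5.3 gives

$$D_*/D_{j'}=|I+U'\mathcal EW^{-1}\mathcal E'U|\le\{1+\|\mathcal E\|^2/(t^2n)\}^m.$$

Substituting in (5.1) gives (5.4). ∎

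### 5.2. Proof of Theorem 3.3

Fix $0<\epsilon<(c-\beta)/8$. By Lemmas 5.2 and 5.4, almost surely for large $n$, each $j\in J$ satisfies either $B_j>B_*$ or

$$n^{-1}(B_j-B_*)\ge\ell_j+\{m(c_n-\beta-2\epsilon)-sc_n\}\log n. \tag{5.5}$$

For large $n$, the coefficient of $m$ in braces exceeds $(c-\beta)/2$. The right side is therefore positive on $J_+$, which proves part 1. It is also positive on $J_-$ when $m\ge m_0:=2k_*/(c-\beta)$.

It remains to bound $\ell_j$ for $j\in J_-$ with $m<m_0$. Define $j'$ and $W$ as in Step 2 above. Let $V$ be an orthonormal basis of $\operatorname{span}X_{j'}\ominus\operatorname{span}X_j$. Let $F$ be a nonrandom $p\times k_*$ matrix with orthonormal columns whose span contains the rows of $\Theta$.

For any $\xi\ge\|\mathcal EF\|^2$, we have $W^{-1}\succeq F(F'WF)^{-1}F'\succeq FF'/\xi$. Therefore

$$e^{\ell_j}=|I+V'YW^{-1}Y'V|\ge|I+\xi^{-1}V'YFF'Y'V|.$$

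The nonzero squared singular values of $V'X\Theta F$ are the nonzero eigenvalues of $n\Phi_j$, and $\|V'\mathcal EF\|\le\sqrt\xi$. Weyl's inequality and the bound $1+(z-1)_+^2\ge(1+z^2)/3$ for $z\ge0$ give

$$\ell_j\ge\log|I+n\Phi_j/\xi|-k_*\log3.$$

For part 2, take $\xi=n^{1+\epsilon}$. This is valid with probability tending to one, because $\mathbb E\|\mathcal EF\|_F^2=k_*n$. For part 3, take $\xi=n^{1+\beta+\epsilon}$, which is eventually valid by Lemma 5.2.

Since $\Phi_j$ has rank at most $k_*$, the extra factor $n^\epsilon$ costs at most $k_*\epsilon\log n$. In both cases, the right side of (5.5) is at least

$$\{\delta-(k_*+2m_0)\epsilon-o(1)\}\log n,$$

which is positive for small $\epsilon$. ∎

### 5.3. Proof of Theorem 3.4

Stirling's formula and (3.3) give

$$\Big(\frac{ek_n^\circ}{\bar m}\Big)^{\bar m}\Big\{\binom np\,n^{-c_n\bar m}\Big\}^a=e^{o(n)}. \tag{5.6}$$

*Part 1.* Here $\gamma\le1+ac$. Theorem 3.3 with $d+1$ in place of $d$ therefore covers all models of size less than $\bar m$.

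By Gram–Schmidt, $D_*$ is a product of $p$ squared projections of the columns of $E$. The $b$th has conditional mean at most $n-b+1$. So $\mathbb ED_*\le n!/(n-p)!$, and eventually $D_*\le n^2\,n!/(n-p)!$.

On this event, Lemma 5.1 and (5.6) bound the probability that some model of size $\bar m$ has $B_j\le B_*$ by

$$e^{o(n)}\Big(\frac{ek}{\bar m}\Big)^{\bar m}\Big\{\binom np n^{-c_n\bar m}\Big\}^a=e^{o(n)}(k/k_n^\circ)^{\bar m}.$$

This is summable.

*Part 2.* To find a model that beats $j_*$, we may discard spurious columns and assume $k=\lceil(1+\epsilon)k_n^\circ\rceil$. Put $N=n-k_*-p$ and $l=N-d=\bar m-k_*$.

Given $E$, the coordinates of the spurious columns in an orthonormal basis of the range of $\tilde Q$ form an $N\times(k-k_*)$ standard normal matrix $Z$. For a set $S$ of $l$ spurious variables, (5.2) gives

$$\frac{D_{j_*\cup S}}{D_*}=\frac{|Z_S'Z_S|}{T_S},\qquad T_S=|X_S'Q_*X_S|.$$

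Each $T_S$ is distributed as a product of independent $\chi_r^2$ variables, $p+d<r\le n-k_*$. Its mean is $\bar T=(n-k_*)!/(p+d)!$. For integers $1\le u\le r/4$,

$$\mathbb E(\chi_r^2/r)^{-u}=\prod_{i=1}^u(1-2i/r)^{-1}\le e^{4u^2/r}.$$

Markov's inequality with $u=\lfloor\sqrt n\rfloor$ gives, for each fixed $\eta>0$,

$$\mathbb P(T_S\le e^{-\eta n}\bar T)\le\exp\{-\eta n^{3/2}+O(n)\}.$$

There are only $e^{O(n\log n)}$ sets $S$. So, with probability tending to one, $T_S>e^{-\eta n}\bar T$ for all of them.

Take $x=e^{-2\eta n}\bar T\,n^{-c_nl}$. Since $\bar T/N!=e^{o(n)}\binom np$ and $l/k\to0$, (5.6) gives

$$\binom{k-k_*}{l}\Big(\frac x{N!}\Big)^a=e^{-2a\eta n+o(n)}(1+\epsilon)^{\bar m}.$$

For small $\eta$, Proposition 3.2 applies. Thus, with probability tending to one, some model $j$ of size $\bar m$ has $n^{-1}(B_j-B_*)<-\eta n$.

For the last assertion, return to the original design and condition on it. Inequality (5.5), with $d+1$ in place of $d$, shows that all smaller models satisfy $n^{-1}(B_j-B_*)\ge-k_*\log n$. None of them can be the minimizer. ∎

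### 5.4. Proof of Theorem 3.5

Fix $\epsilon>0$. By Proposition 3.1, almost surely for large $n$,

$$\operatorname{dist}^2(x,\operatorname{span}\mathcal E)\ge(1-\epsilon)\|x\|^2/\Lambda_n\qquad\text{for all }x\in\operatorname{span}X. \tag{5.7}$$

Let $j\in J_+$, and let $u$ be a unit vector in the span of $U$. For every $w\in\operatorname{span}X_*$ we have $\|u+w\|\ge1$. Applying (5.7) to $u+w$ and minimizing over $w$ gives $u'\tilde Qu\ge(1-\epsilon)/\Lambda_n$. By (5.2),

$$D_*/D_j\le\{\Lambda_n/(1-\epsilon)\}^m.$$

This proves part 1 for AIC and BIC.

For $C_p$, summing over the columns $u$ of $U$ gives

$$C_*-C_j=(n-k)\sum_uu'\mathcal E(\mathcal E'Q_\omega\mathcal E)^{-1}\mathcal E'u-2pm. \tag{5.8}$$

Each summand equals the supremum of $(u'y)^2/\|Q_\omega y\|^2$ over $0\ne y\in\operatorname{span}\mathcal E$. It is therefore at most $\cot^2\vartheta$, where $\vartheta$ is the smallest angle between $\operatorname{span}X$ and $\operatorname{span}\mathcal E$. By (5.7), $\cot^2\vartheta\le\Lambda_n/(1-\epsilon)-1$. Since $k=o(n)$, part 1 follows for $C_p$.

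For part 2, let $j$ add the leading eigenvector to $j_*$. Proposition 3.1 and (5.3) give $D_*/D_j\ge\Lambda_n/(1+\epsilon)$ eventually, which settles AIC and BIC. Since $Q_\omega\preceq Q_j$, the single summand in (5.8) is at least $D_*/D_j-1$, which settles $C_p$. ∎

### 5.5. Proof of Theorem 3.6

For part 1, take $\nu=4/(1+c)$, so that $\beta=c<1$. Lemma 5.2 gives $\|E\|^2/n=o(n^c)=o(n^{c_n})$ almost surely. The right side of (5.4) is then eventually positive on $J_+$.

For parts 2 and 3, denote the coordinate vectors by $u_i$. At most $2k_*$ of them have $\|Q_*u_i\|^2<1/2$. Let $\mathcal I$ index the other coordinate vectors among the spurious columns.

For $z>0$ and $w\ge2$, let $\mathcal F_n(z,w)$ be the event that some $i\in\mathcal I$ and $b\in(p/2,p]$ satisfy

$$|e_{ib}|>z,\qquad\sum_{i'\ne i}e_{i'b}^2\le wn.$$

Order the eligible positions $(i,b)$, and condition on the first one at which $|e_{ib}|>z$. Every other entry of that column then has conditional second moment at most one. By Markov's inequality, for some $\alpha_1>0$ and large $n$,

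$$\mathbb P\{\mathcal F_n(z,w)\}\ge(1-1/w)\big[1-\exp\{-\alpha_1n^2\mathbb P(|e_{11}|>z)\}\big]. \tag{5.9}$$

On this event, $u_i$ is within squared distance $wn/z^2$ of the span of column $b$. By (5.3), the model $j$ that adds $u_i$ to $j_*$ satisfies

$$D_*/D_j\ge z^2/(2wn). \tag{5.10}$$

For part 2, take $w=2$ and $z=Ln^{(1+c)/2}$. Choose the constant $L$ so large that the right side of (5.10) exceeds $n^{c_n}$.

Along $n=4^l$, the events eventually involve disjoint sets of columns, so they are independent. The infinite moment implies

$$\sum_l16^l\,\mathbb P\big(|e_{11}|>L4^{l(1+c)/2}\big)=\infty.$$

By (5.9) and the second Borel–Cantelli lemma, infinitely many of the events occur.

For part 3, take $w=\log n$ and $z=n^{2/\nu_0}/\log n$. The bound in (5.9) tends to one, and the bound in (5.10) is $n^{4/\nu_0-1-o(1)}$. Compare this with $n^{c_n}$ for BIC and with $e^{2c_n}$ for AIC. ∎

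### 5.6. Proofs of Corollary 3.7 and Theorem 3.8

In case (a) of the corollary, take the columns of $X$ to be eigenvectors of $R$, with a leading one spurious. In case (b), take coordinate vectors. Scale the true coefficients so that $\operatorname{tr}\Phi_j\ge n^{k_*+2}$ on $J_-$. Theorem 3.3(3) then makes BIC strongly consistent.

In case (b), AIC fails by Theorem 3.6(3). In case (a), $\lim\|R\|\ge2$, so (3.1) gives

$$\liminf\Lambda_n\ge\frac{1+c}{1-c}>e^{2c}.$$

Apply Theorem 3.5(2) to the subdesign formed by $j_*$ and the leading eigenvector. ∎

For Theorem 3.8, put $\rho=n^{h_0-1}$, and take $R=(1-\rho)I+\rho\mathbf 1\mathbf 1'$, $\Theta=0$ and $\Sigma=I$. Then $Y$ has the same law as $\mathbf 1\theta'+\sqrt{1-\rho}\,E$, where $\theta\sim N(0,\rho I_p)$ is independent of $E$.

Given $\theta$, the latter is a model with $j_*=\{1\}$ and independent rows. Its signal is $\operatorname{tr}\Phi_\emptyset=\|\theta\|^2/(1-\rho)$, which exceeds $cn^{h_0}/2$ with probability tending to one.

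Under the common law, every rule satisfies $\mathbb P(\hat j\ne\emptyset)+\mathbb P(\hat j\ne\{1\})\ge1$. One of the two terms is at least $1/2$, which proves the theorem. ∎

## 6. Proofs of Lemmas 5.1–5.3 and Propositions 3.1–3.2

We first record a small ball bound. Let $e=Ey$ for a fixed vector $y$ with $\|y\|\ge1/2$. For any nonrandom projection $P$ of rank $r$ and any $v\in\mathbb R^n$,

$$\mathbb P\{\|P(R^{1/2}e+v)\|\le t\sqrt r\}\le(Kt)^r. \tag{6.1}$$

Indeed, by Fact A with $r=1$, the independent entries of $e$ have bounded densities. If $U$ is an orthonormal basis of the range of $P$, then $U'R^{1/2}=(U'RU)^{1/2}V'$, where $V$ has orthonormal columns. Fact A and (C3) bound the density of $U'R^{1/2}e$ by $K^r$. A ball of radius $t\sqrt r$ in $\mathbb R^r$ has volume at most $(Kt)^r$.

### 6.1. Proof of Lemma 5.1

Let $y_b$ be the columns of $Y$. By Gram–Schmidt, $D_j=\prod_b\|P_by_b\|^2$, where $P_b$ projects onto the orthogonal complement of $X_j,y_1,\dots,y_{b-1}$. Its rank is at least $r_b=p+d-b+1$. Replacing $P_b$ by a subprojection of rank $r_b$, determined by the earlier columns, only decreases the product.

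For $r\ge d+2$, let $w_r$ be the supremum of $\mathbb EZ^{-a}$ over all $n$, all projections $P$ of rank $r$ and all shifts $v$, where

$$Z=\|P(R^{1/2}e+v)\|^2/r$$

and $e$ is a column of $E$. Integrating (6.1) gives $w_r\le Kr/(r-2a)\le K$.

For the last column, $r_p=2a$. So (6.1) gives $\mathbb P(\|P_py_p\|^2\le z\mid y_1,\dots,y_{p-1})\le Kz^a$. Conditioning successively, we obtain

$$\mathbb P(D_j\le x)\le Kx^a\prod_{b<p}w_{r_b}r_b^{-a}\le K(x/p!)^a\prod_{b<p}w_{r_b}.$$

This proves the first assertion.

For the second, it suffices to show that $\limsup_rw_r\le1$ when $R=I$. If $u$ is a unit vector along $Pv$, then $rZ\ge e'Pe-(u'e)^2$.

The off-diagonal part of $e'Pe$ has variance at most $2r$. Truncating $e_i^2$ at level $L$ gives

$$\mathbb E\Big|r^{-1}\sum_iP_{ii}(e_i^2-1)\Big|\le L/\sqrt r+2\mathbb E\big[e_{11}^2\,1\{e_{11}^2>L\}\big].$$

Also $\mathbb E(u'e)^2=1$. Hence $\mathbb P(Z<1-\epsilon)\to0$ uniformly as $r\to\infty$, for each $\epsilon\in(0,1)$.

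By (6.1), $\mathbb EZ^{-2a}\le K$ for $r\ge4a+1$. The Cauchy–Schwarz inequality now gives $\limsup_rw_r\le(1-\epsilon)^{-a}$. ∎

### 6.2. Proof of Lemma 5.2

The Borel–Cantelli lemma along powers of two gives $\max_{i,b\le n}|e_{ib}|=o(n^{2/\nu})$ almost surely.

For $z=z_n\ge\sqrt n$, let $E_z$ have entries $e_{ib}1\{|e_{ib}|\le z\}$. Their means are at most $1/z$ in modulus, so $\|R^{1/2}\mathbb EE_z\|\le\sqrt{n\|R\|}$.

Write the centred part of $R^{1/2}E_z$ as a sum over its entries. Since $R_{ii}=1$, Fact B applies with $L=2z$ and $v=n\|R\|$. Therefore, almost surely for large $n$,

$$\|R^{1/2}E_z\|\le K\big(\sqrt{n\|R\|\log n}+z\log n\big). \tag{6.2}$$

Taking $z=n^{2/\nu}$ proves the first bound.

For the second, we may assume $\beta+\epsilon<1$. Put $L=n^{1+\beta+\epsilon}$. Let $\xi_b$ be the minimum of $L$ and the squared norm of column $b$ of $\mathcal E$. These variables are independent and have means at most $n$, so $\mathbb E\exp(\xi_b/L)\le\exp(2n/L)$. Hence

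$$\mathbb P\Big(\sum_b\xi_b>3np\Big)\le e^{-np/L},$$

which is summable. By the first bound, $\sum_b\xi_b=\|\mathcal E\|_F^2$ eventually.

For the last assertion, we separate the largest entries, as is usual for heavy-tailed matrices (Auffinger et al., 2009). Take $z=n^{2/\nu}/\log^2n$. By (6.2), $\|E_z\|=o(n^{2/\nu})$.

Each entry of $E-E_z$ is nonzero with probability at most $Kn^{-2}\log^8n$. The probability that some row or column has three nonzero entries is thus at most $Kn^{-2}\log^{24}n$, which is summable. So eventually

$$\|E-E_z\|\le2\max_{i,b}|e_{ib}|=o(n^{2/\nu}).$$

∎

### 6.3. Proof of Lemma 5.3

We use random rounding, as in Livshyts (2021). For $0<t<1/2$, let

$$\mathcal N=\{y\in(t/\sqrt p)\mathbb Z^p:1/2\le\|y\|\le2\}.$$

A volume comparison gives $|\mathcal N|\le(K/t)^p$.

Given a unit vector $x$, round its coordinates independently and without bias to neighbouring grid points. The result $y$ lies in $\mathcal N$. The mean of $\|\mathcal E(x-y)\|^2$ over the rounding is at most $t^2\|\mathcal E\|_F^2/p$.

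Consequently, on the event $\|\mathcal E\|_F^2\le3np$, the inequality $\lambda_{\min}(\mathcal E'Q_j\mathcal E)<t^2n$ implies that $\|Q_j\mathcal Ey\|\le3t\sqrt n$ for some $y\in\mathcal N$.

The projections $Q_j$ under consideration have rank at least $r=\lceil(1+c)n/2\rceil$. There are at most $e^{Kn}$ of them, where $K$ depends on $L$ and $\gamma$. By (6.1), the union bound over $j$ and $y$ is at most $K^nt^{r-p}$. Since $r-p\ge(1-c)n/3$ for large $n$, this is at most $e^{-n}$ for small $t$. ∎

### 6.4. Proof of Proposition 3.1

Work in an eigenbasis of $R$, and write $R^{-1}=T=\operatorname{diag}(T_i)$. The kernel of $E'$ is uniformly distributed. Hence $M=R^{1/2}(I-\Pi)R^{1/2}$ has the law of $GW^{-1}G'$, where $G$ is an $n\times(n-p)$ standard normal matrix and $W=G'TG$. Let $g_i'$ be the rows of $G$, and put $W_i=W-T_ig_ig_i'$.

We have $T_i\le1/\lambda_0$. Since $\operatorname{tr}R=n$, at least $(1-c/2)n$ of the $T_i$ are at least $c/2$. The Gaussian singular value bounds therefore give constants $t,\eta>0$ such that the event

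$$\mathcal G=\{\|G\|\le3\sqrt n,\ \min_i\lambda_{\min}(W_i)\ge tn\}$$

has probability at least $1-e^{-\eta n}$ for large $n$. On $\mathcal G$, the norm $\|M\|$ is bounded, and $\hat\mu=1/\operatorname{tr}W^{-1}$ lies in a fixed compact subset of $(0,\infty)$.

*The mean.* The Sherman–Morrison formula gives $M_{ii}=1/(T_i+1/s_i)$, where $s_i=g_i'W_i^{-1}g_i$.

Given $W_i$ with $\lambda_{\min}(W_i)\ge tn$, the difference $s_i-\operatorname{tr}W_i^{-1}$ has fourth moment $O(n^{-2})$. Also $0\le\operatorname{tr}W_i^{-1}-\operatorname{tr}W^{-1}\le1/(tn)$. Thus

$$\max_i|M_{ii}-1/(T_i+\hat\mu)|\to0\quad\text{in probability}.$$

Now $\operatorname{tr}(TM)=n-p=\sum_iT_i/(T_i+\mu_n)$. At least half of the $T_i$ lie in $[1/2,1/\lambda_0]$. So the derivative of $z\mapsto n^{-1}\sum_iT_i/(T_i+z)$ is bounded away from zero on compact subsets of $(0,\infty)$. With (3.1), this gives $\hat\mu-\mu_n\to0$ in probability.

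Changing the signs of rows of $G$ preserves both its law and $\mathcal G$. Hence $\mathbb E[M1_{\mathcal G}]$ is diagonal, and bounded convergence gives

$$\big\|\mathbb E[M1_{\mathcal G}]-(T+\mu_nI)^{-1}\big\|\to0.$$

*Concentration.* Fix a unit vector $v$. By the resolvent identity, $v'Mv$ is a $K/\sqrt n$-Lipschitz function of $G$ on $\mathcal G$. Extend it to a bounded function on all matrices with the same Lipschitz constant. Gaussian concentration shows that, for each $\epsilon>0$, there is $\eta'>0$ such that

$$\mathbb P\{|v'Mv-v'(T+\mu_nI)^{-1}v|>\epsilon\}\le3e^{-\eta'n}$$

for large $n$, uniformly in $v$.

The unit sphere of $R^{-1/2}\operatorname{span}X$ has a $1/4$-net with at most $9^k=e^{o(n)}$ points. So the difference of the two quadratic forms tends to zero uniformly on this sphere, almost surely. Finally, $(T+\mu_nI)^{-1}$ is bounded below, and the substitution $x=R^{1/2}v$ gives the claim. ∎

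### 6.5. Proof of Proposition 3.2

By decreasing $x$, we may assume equality in the hypothesis. Then $\log(x/N!)\le-\epsilon'N\log N$ for some $\epsilon'>0$ and large $N$. Write $V_S=|Z_S'Z_S|$, and let $\zeta$ count the sets $S$ with $V_S<x$. By Gram–Schmidt, $V_S$ is a product of independent $\chi_r^2$ variables, $d+1\le r\le N$.

*First moment.* For a constant $b_0>0$ and all $y>0$,

$$b_0y^ae^{-y/2}\le\mathbb P(\chi_{d+1}^2<y)\le b_0y^a. \tag{6.3}$$

For $r\ge d+2$, put $f_r=\mathbb E(\chi_r^2)^{-a}=r^{-a}\{1+O(1/r)\}$, and define

$$\pi=b_0x^a\prod_{r=d+2}^Nf_r=N^{O(1)}(x/N!)^a.$$

Weighting the $\chi_r^2$ density by $y^{-a}$ and normalizing gives the $\chi^2_{r-d-1}$ density. Conditioning on all factors except $\chi^2_{d+1}$ and using (6.3) therefore gives

$$\pi\,\mathbb E\,e^{-x/(2\tilde V)}\le\mathbb P(V_S<x)\le\pi,$$

where $\tilde V$ is a product of independent $\chi_r^2$ variables, $1\le r\le l-1$.

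Since $\mathbb E|\log(\tilde V/N!)|=O(N)$, we have $x/\tilde V\to0$ in probability. Hence

$$\mathbb E\zeta\sim\binom ql\pi=e^{\eta N+o(N)}.$$

*Second moment.* Suppose $S$ and $S'$ share $u\le l-d-2$ columns. The Gram determinant $V_0$ of the shared columns is a product of independent $\chi_r^2$ variables, $N-u<r\le N$. Given these columns, $V_S$ and $V_{S'}$ are independent. By (6.3), each is less than $x$ with probability at most

$$b_0x^aV_0^{-a}\prod_{r=d+2}^{N-u}f_r.$$

Every $r>N-u$ exceeds $4a$, so the required negative moments are finite, and

$$\mathbb P(V_S<x,\,V_{S'}<x)\le\pi^2\prod_{r=N-u+1}^N\frac{\mathbb E(\chi_r^2)^{-2a}}{f_r^2}\le\pi^2\Big(\frac N{N-u}\Big)^K.$$

The last step uses that each ratio is $1+O(1/r)$.

Fix $\theta\in(0,1)$. The proportion of pairs with $u>\theta N$ is at most $2^l(l/q)^{\theta N}$, which is smaller than every negative power of $N$. Hence the pairs with $u\le l-d-2$ contribute at most $\{(1-\theta)^{-K}+o(1)\}(\mathbb E\zeta)^2$ to $\mathbb E\zeta^2$.

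Each $S$ has only $N^{O(1)}$ partners with $u\ge l-d-1$. These pairs contribute at most $N^{O(1)}\mathbb E\zeta=o\{(\mathbb E\zeta)^2\}$.

Letting $\theta\downarrow0$ gives $\mathbb E\zeta^2/(\mathbb E\zeta)^2\to1$. By Chebyshev's inequality, $\mathbb P(\zeta>0)\to1$. ∎

## 7. Conclusion and discussion

When $p/n\to c$, BIC admits a variable only if it reduces the residual determinant by a factor of $n^{c_n}$. This factor explains both why BIC needs strong signals and how much it tolerates. Noise can produce such a reduction through a dominant direction of $R$, a single large error, or a search among nearly saturated models. Under (C1)–(C3), staying below the three corresponding exponents rules out over-specification for every design.

Several questions remain. The exact boundaries were found one direction at a time, and the constant for memory only for normal errors and $k=o(n)$. The signal condition (3.2) leaves a slack of $n^\delta$, and we do not claim that its term $m\beta$ is optimal. The true model and $d$ are fixed throughout. Finally, Theorem 3.4(2) concerns the exact minimizer of BIC. We do not know whether an efficient search can find the nearly saturated models that defeat it.
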